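# ON THE UNIVERSAL ORDERING AND DISCRIMINATION OF INDIVIDUAL SEQUENCES FOR ALMOST EVERY POSITIVE HIDDEN MARKOV SOURCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether strings of length $n$ can be listed, without knowledge of a hidden Markov source, so that no individual string appears much later than it does in the list by decreasing probability. For exceptional sources this is impossible. We prove that it is possible for almost every source with strictly positive parameters and any fixed number $k\ge2$ of states. For such a source, the Lempel–Ziv ordering loses a subexponential factor at every rank, and another universal ordering loses only a polynomial factor at all exponentially large ranks. We use this result to discriminate between equiprobable i.i.d. letters and almost every positive Markov signal in memoryless noise, with the excess exponent $O((\log n)/n)$ known for unifilar machines. The proofs rest on a theorem about products of positive matrices of any size: outside a set of parameters of Hausdorff codimension at least one, the sequences that maximize the product have zero entropy.

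## SUMMARY

A hidden Markov source with $k$ states, over the alphabet $A=\{0,\dots,\alpha-1\}$, is specified by nonnegative $k\times k$ matrices $T_a$, $a\in A$, whose sum is stochastic, and by an initial distribution $\pi$. The entry $T_a(i,j)$ is the probability of emitting $a$ and moving to state $j$ from state $i$. An $n$-tuple $x=x_1\cdots x_n$ has probability

$$P_\theta(x)=\pi T_x\mathbf 1,\qquad T_x=T_{x_1}\cdots T_{x_n},$$

where $\theta$ is the vector of parameters of the matrices and $\mathbf 1$ is the all-ones column. We assume $k,\alpha\ge2$, and take logarithms to base 2.

We consider two families of sources.

- **(F1)** All sources whose matrices have strictly positive entries.
- **(F2)** Markov signals in memoryless noise. Here $T_a=\Gamma W_a$, where $\Gamma$ is a strictly positive stochastic matrix and the $W_a$ are diagonal, with positive diagonals and $\sum_aW_a=I$.

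In each case $\theta$ ranges over a connected open set $\Theta\subset\mathbb R^d$, where $d$ is the number of free parameters. A statement holds for *typical* $\theta$ if it fails only on a subset of $\Theta$ of Hausdorff dimension at most $d-1$. In particular, it then holds for almost every $\theta$.

Let $M_\theta(x)$ be the rank of $x$ when $A^n$ is arranged by decreasing probability, with ties broken lexicographically. We look for an ordering $M$, independent of the source, such that

$$\lim_{n\to\infty}\ \max_{x\in A^n}\ \frac1n\log\frac{M(x)}{M_\theta(x)}=0. \tag{1}$$

Weinberger, Ziv and Lempel [1] studied the expectation of $M/M_\theta$ for unifilar sources, and bounded its exponent by $O((\log n)/n)$. They also obtained a discrimination theorem that holds for each individual sequence. In the unifilar case, the strings fall into polynomially many classes of equally likely ones. A hidden Markov source has, in general, no such classes.

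Later results on universal ranking concern averages, such as error probabilities [2], [3] and guessing moments [4], or compare a rank with a reciprocal probability [5]. They do not give (1): for a positive source, $1/P_\theta(x)$ is exponentially large even when $M_\theta(x)=1$. In fact, (1) cannot hold for all sources.

**Proposition 1:** There are matrices in (F1), with $k=3$, having the following property. For any sets $S_n\subset A^n$ with $|S_n|\le\alpha^n/n^2$, there is an initial distribution under which the most likely $n$-tuple is unique and lies outside $S_n$ for all large $n$.

This is a version, for positive sources, of a construction of Kjos-Hanssen [6], who showed that every string is the most probably accepted string of its length for some three-state probabilistic automaton. Our first theorem shows that such sources are exceptional. Let $LZ(x)$ denote the length of the Lempel–Ziv codeword [7] for $x$.

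**Theorem 1:** There is an ordering $M_u$, depending only on $A$ and $n$, such that the following hold for typical $\theta$ in (F1), and for typical $\theta$ in (F2), uniformly in $\pi$ and $x\in A^n$.

a) Let $c=2\alpha k^2+2k+2$. For every $\rho>0$ and all $n\ge n_0(\theta,\rho)$,
$$M_u(x)\le n^c\max\{M_\theta(x),2^{\rho n}\}.$$

b) $LZ(x)\le\log M_\theta(x)+o(n)$.

In particular, both $M_u$ and the ordering by increasing $LZ(x)$ satisfy (1).

Part b) is Ziv's inequality with the rank in place of the reciprocal probability. It shows, for instance, that the most likely $n$-tuple of a typical source compresses to $o(n)$ bits.

The obstacle to (1) is an exponentially large set of nearly tied strings at the top of the list. To describe it, let $q$ be a right-infinite sequence, and let $v(q)$ be the limit of the columns $T_{q_1\cdots q_L}\mathbf 1$, normalized to have sum one. For a left-infinite sequence $p$, define the row $u(p)$ in the same way. A doubly infinite sequence is a *ground state* if, whenever it is written as $pbq$ with $b$ finite,

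$$u(p)T_b\,v(q)\ge u(p)T_{b'}\,v(q)\qquad\text{for all }b'\text{ with }|b'|=|b|. \tag{2}$$

Let $X_n(\theta)$ be the set of $n$-tuples occurring in ground states. Ground states exist (see Lemma 5), and the numbers $|X_n(\theta)|$ are submultiplicative. Hence we can define

$$h(\theta)=\lim_n\frac1n\log|X_n(\theta)|=\inf_n\frac1n\log|X_n(\theta)|.$$

These definitions do not require stochastic matrices. A *complete family* is a real-analytic map $\theta\mapsto(T_a)_{a\in A}$, from a connected open set $\Theta\subset\mathbb R^d$ to tuples of strictly positive $k\times k$ matrices, whose range includes (F2). Examples are (F1), (F2), and the family of all positive tuples. Our main result is the following.

**Theorem 2:** In every complete family, $h(\theta)=0$ for typical $\theta$.

The Lyapunov exponent of a stationary measure $\mu$ on sequences is $\lim_n\frac1nE_\mu\log\|T_{x_1\cdots x_n}\|$. Its maximum over $\mu$ is the logarithm of the joint spectral radius.

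**Corollary:** For all $k,\alpha\ge2$, and for a typical $\alpha$-tuple of strictly positive $k\times k$ matrices, every stationary measure that maximizes or minimizes the Lyapunov exponent has zero entropy.

Optimizing measures are widely expected to have low complexity for typical parameters [8]. The closest result we know is that of Bochi and Rams [9], who proved zero entropy for dominated $2\times2$ matrices under a non-overlapping condition. Morris [10] proved zero entropy, and Contreras [11] periodicity, for generic Hölder or Lipschitz potentials. Those two proofs perturb the potential in an infinite-dimensional space, whereas a source has only finitely many parameters.

Our proof of Theorem 2 runs as follows. Positive entropy forces two short blocks to be almost exactly tied in very many long contexts. For typical $\theta$, the vectors $u$ and $v$ of these contexts span the whole space, so the two blocks have almost the same matrix. This, too, is atypical. The use of compactness to obtain transversality of bounded order (Lemma 3) is due to Hochman [12]. Solomyak and Takahashi [13] used that approach to separate products of positive matrices, as we do in the last step.

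Next we consider discrimination, in the form introduced by Ziv [14] and studied in [1]. For $0<\lambda<1$, let $S_1(\lambda)$ consist of the first $\lfloor\alpha^{(1-\lambda)n}\rfloor$ strings in the ordering $M_\theta$. This is the set accepted by a likelihood-ratio test of the source against equiprobable i.i.d. letters. A universal discriminator must accept nested sets $S_U(\lambda)$, independent of the source, such that

$$S_1(\lambda)\subseteq S_U(\lambda),\qquad |S_U(\lambda)|\le|S_1(\lambda)|\,\alpha^{n\varepsilon}. \tag{3}$$

**Theorem 3:** Let $0<\lambda<1$.

a) If $\varepsilon<\lambda$ is fixed, every discriminator violates (3), for all large $n$, on some three-state source in (F1).

b) For typical $\theta$ in (F1) or (F2), all $n\ge n_0(\theta,\lambda)$ and every $\pi$, the nested sets
$$S_U(\lambda)=\{x:\ M_u(x)\le\alpha^{n\varepsilon}\lfloor\alpha^{(1-\lambda)n}\rfloor\}$$
satisfy (3) whenever $\varepsilon\ge c\log n/(n\log\alpha)$.

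We do not claim that $c$ is optimal, or that $M_u$ is efficiently computable. At subexponential ranks we obtain (1), but not a polynomial factor. Nor do we prove that the ground states of a typical source are periodic.

## ANALYTIC PRELIMINARIES

Fix a complete family. For a finite word $w$, put $v(w)=v(w000\cdots)$ and $u(w)=u(\cdots000w)$. Note that $v(wq)$ is the normalization of $T_wv(q)$. We write $|\cdot|$ for the Euclidean norm of a vector, and $\|T_w\|$ for the sum of the entries of $T_w$.

The first lemma collects standard facts; see [15], [16].

**Lemma 1:** Let $K\subset\Theta$ be compact. There is $\chi>0$ such that the following hold, with bounds uniform on $K$.

a) For every $q$ and every nonzero column $\xi\ge0$, each coordinate of the normalization of $T_{q_1\cdots q_L}\xi$ is $1+O(2^{-\chi L})$ times that of $v(q)$. The same holds for rows and $u(p)$.

b) For nonempty $w$, all entries of $T_w$ are within a constant factor of $\|T_w\|$.

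c) The vectors $v(q)$ and $u(p)$ are real-analytic on $\Theta$. Each of their partial derivatives is jointly continuous in $\theta$ and the sequence.

*Proof:* Part a) follows from Birkhoff's theorem that a strictly positive matrix maps the nonnegative cone to a set of finite diameter in Hilbert's projective metric, and strictly contracts that metric. Part b) follows by bounding the entries of the first and last factors of $T_w$ from above and below.

For c), fix $\theta$ and consider the maps $\xi\mapsto T_a\xi/(\mathbf 1^{\mathsf T}T_a\xi)$ on the probability simplex. They take values in a compact part of its interior, where Hilbert's metric is equivalent to the Euclidean one. Hence, for some $j$, every composition of $j$ of them has derivative of norm at most $1/4$ on the simplex.

Take a small convex neighborhood of the simplex in its complexified affine hull. For all complex parameters close enough to $\theta$, these finitely many compositions map the neighborhood into itself, with derivative of norm at most $1/2$. Thus $v(q)$ is a limit of holomorphic functions, uniformly in $q$, on a complex neighborhood of $\theta$. Cauchy's estimates give the continuity of the derivatives. The argument for $u$ is the same. ∎

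For an integer $J$, let $\mathcal G_J$ consist of the following functions of $\theta$:

1. $\det(v(q^1),\dots,v(q^k))$, where the first $J$ letters of $q^1,\dots,q^k$ form affinely independent points of $\mathbb R^J$;
2. the determinant with rows $u(p^1),\dots,u(p^k)$, under the same condition on the last $J$ letters;
3. $|v(q)-v(q')|^2$, where $q_1\ne q'_1$.

These functions are indexed by a compact set of tuples of sequences.

**Lemma 2:** No function in $\mathcal G_J$ vanishes identically on $\Theta$. Neither does $\prod_a\det T_a$.

*Proof:* It suffices to find suitable tuples in (F2). Let $e_1,\dots,e_{k-1}$ be an orthonormal basis of $\mathbf 1^\perp$. Put $e=\sum_je_j$ and $\bar a=a-(\alpha-1)/2$, and take

$$\Gamma=\frac1k\mathbf 1\mathbf 1^{\mathsf T}+\sum_j\zeta_je_je_j^{\mathsf T},\qquad W_a=\frac1\alpha\big(I+\sigma\bar a\,\mathrm{diag}(e)\big).$$

For small $\sigma$ and $\zeta_j$ this source belongs to (F2). Its matrices are invertible if all the $\zeta_j$ are nonzero.

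Write $k\,v(q)=\mathbf 1+\sigma\dot v(q)+O(\sigma^2)$. The recursion for $v$ gives $\dot v(q)=\Gamma(\bar q_1e+\dot v(q_2q_3\cdots))$, with $\dot v$ bounded and orthogonal to $\mathbf 1$. Therefore

$$\dot v(q)=\sum_{j=1}^{k-1}e_j\sum_{t\ge1}\bar q_t\zeta_j^{\,t}. \tag{4}$$

Subtracting the first column from the others, we find that a function of the first kind equals

$$C\sigma^{k-1}\det\big[f_i(\zeta_j)\big]_{2\le i\le k,\ 1\le j\le k-1}+O(\sigma^k),\qquad f_i(\zeta)=\sum_{t\ge1}(q^i_t-q^1_t)\zeta^t,$$

with $C\neq0$. By affine independence, the power series $f_2,\dots,f_k$ are linearly independent on every interval around zero. So the last determinant is nonzero for some small $\zeta_1,\dots,\zeta_{k-1}$, and the function is nonzero for small $\sigma\ne0$.

For $p=\cdots p_2p_1$, the corresponding recursion for the transposed rows is $\dot u(p)=\bar p_1e+\Gamma\dot u(\cdots p_3p_2)$. It gives (4) with $\zeta_j^{t-1}$ in place of $\zeta_j^t$, which settles the second kind. The third kind follows directly from (4). ∎

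For $d-1<s<d$, call a Borel measure $\nu$ an *$s$-measure* if every cube of side $t$ has measure at most $t^s$. Frostman's lemma [17] states that a Borel set of Hausdorff dimension greater than $s$ carries a nonzero $s$-measure.

**Lemma 3:** Fix $J$, $s\in(d-1,d)$ and a closed cube $K\subset\Theta$. There are $C,\gamma>0$ such that, for all $g\in\mathcal G_J$, all $s$-measures $\nu$ and all $t>0$,

$$\nu\{\theta\in K:\ |g(\theta)|\le t\}\le Ct^\gamma .$$

*Proof:* By Lemma 2 and the connectedness of $\Theta$, each $g$ has, at each point, a nonzero partial derivative of some order. By Lemma 1c) and compactness, there are $m$ and $c_0>0$ such that every $g$ has, at every point of $K$, a derivative of order at most $m$ and modulus at least $c_0$. Also, all derivatives of order at most $m+1$ are uniformly bounded on $K$.

Let $\beta=(s+1-d)/4$ and $t_j=t^{\beta^j}$. We may assume that $t$ is small, and in particular that $t_m<c_0$. At a point where $|g|\le t_0$, let $j+1\le m$ be the least order at which some derivative exceeds $t_{j+1}$ in modulus. Then, for some derivative $f$ of $g$ of order $j$, and some coordinate $i$,

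$$|f|\le t_j,\qquad|\partial_if|>t_{j+1}. \tag{5}$$

There are boundedly many choices of $j$, $f$ and $i$, so it suffices to bound the measure of one set (5).

Divide $K$ into cubes whose side is a small constant times $t_{j+1}$. On each cube that meets the set (5), we have $|\partial_if|\ge t_{j+1}/2$ throughout. Divide these cubes into tubes parallel to axis $i$, of width comparable to $t_j$. There are $O(t_j^{1-d}/t_{j+1})$ tubes in all.

Within a tube, two points with $|f|\le t_j$ differ by $O(t_j/t_{j+1})$ in coordinate $i$. Hence the points of the tube satisfying (5) are covered by $O(1/t_{j+1})$ cubes of side $t_j$. The measure of the set (5) is therefore

$$O\big(t_j^{\,s+1-d}\,t_{j+1}^{-2}\big)=O\big(t_j^{2\beta}\big),$$

and we can take $\gamma=2\beta^m$. ∎

## THE ENTROPY OF THE GROUND STATES

The zero set of $\prod_a\det T_a$ is a proper analytic subset of $\Theta$, so its dimension is at most $d-1$. Its complement is a countable union of closed cubes. Fix one such cube $K$, a number $s\in(d-1,d)$, and $h_0>0$. Theorem 2 will follow once we show that

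$$\dim_{\mathrm H}\{\theta\in K:\ h(\theta)\ge h_0\}\le s. \tag{6}$$

Choose $J$ with $\alpha^k2^{-h_0J/2}\le1/2$, and let $\chi$ and $\gamma$ be given by Lemmas 1 and 3.

The sets $X_n(\theta)$ vary with $\theta$, so we compare them with fixed sets. For $F\subset A^m$, let $Y_n=Y_n(F)$ be the set of $n$-tuples all of whose subwords of length $m$ belong to $F$. Put

$$H=H(F)=\lim_n\frac1n\log|Y_n|=\inf_n\frac1n\log|Y_n|\le\frac1m\log|F|.$$

The next lemma says that, for most $\theta$, the vectors of *every* large subset of $Y_L$ span the space. It is essential that $\eta$ does not depend on $F$.

**Lemma 4:** There is $\eta>0$ with the following property. For every $F$ with $H\ge h_0$, there are Borel sets $E_L\subset K$ such that:

a) $\nu(E_L)\to0$ for every $s$-measure $\nu$;

b) for large $L$, every $\theta\in K\setminus E_L$, every $Q\subset Y_L$ with $|Q|\ge2^{(H-\eta)L}$, and every $\xi\in\mathbb R^k$,
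$$\max_{q\in Q}|\xi^{\mathsf T}v(q)|\ge2^{-\chi L/4}|\xi|,\qquad\max_{p\in Q}|u(p)\xi|\ge2^{-\chi L/4}|\xi|.$$

*Proof:* We treat $v$. The proof for $u$ uses suffixes in place of prefixes, and we take the union of the two exceptional sets.

Since the $T_a$ are invertible on $K$, there is $c_1\in(0,1)$ such that, for all words $w,y^1,\dots,y^k$,

$$|\det(v(wy^1),\dots,v(wy^k))|\ge c_1^{|w|}\,|\det(v(y^1),\dots,v(y^k))|. \tag{7}$$

Choose $\eta$ so that

$$\eta<\frac{\gamma\chi}{40k},\qquad\eta\le\frac{h_0}8,\qquad c_1^{4\eta/h_0}\ge2^{-\chi/24}.$$

For large $L$ we have $|Y_j|\le2^{Hj+\eta L}$ for all $0\le j\le L$.

A *fork* is a tuple $(w;y^1,\dots,y^k)$ such that $|w|\le4\eta L/h_0$, each $wy^i$ belongs to $Y_L$, and the $J$-letter prefixes of the $y^i$ are affinely independent. There are at most $(L+1)2^{k(H+\eta)L}$ forks. A fork is *flat* at $\theta$ if

$$|\det(v(y^1),\dots,v(y^k))|\le2^{-\chi L/8}.$$

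Let $E_L$ be the set of $\theta\in K$ at which at least $2^{k(H-4\eta)L}$ forks are flat. By Lemma 3 and Markov's inequality,

$$\nu(E_L)\le C(L+1)\,2^{(5k\eta-\gamma\chi/8)L}\longrightarrow0 .$$

Now let $Q$ be as in b). Let $N(w)$ be the number of words of $Q$ that begin with $w$, and choose $w$, possibly empty, to maximize $N(w)2^{H|w|/2}$. Comparing with the empty word, and using $N(w)\le|Y_{L-|w|}|$, we get

$$2^{(H-\eta)L}\le N(w)2^{H|w|/2}\le2^{(H+\eta)L-H|w|/2}.$$

Thus $H|w|/2\le2\eta L$. It follows that $|w|\le4\eta L/h_0$ and $N(w)\ge2^{(H-3\eta)L}$. By maximality, $N(ww')\le2^{-h_0J/2}N(w)$ for every $w'\in A^J$.

Choose $y^1,\dots,y^k$ successively, with $wy^i\in Q$, so that the $J$-letter prefix of each lies outside the affine span of the earlier prefixes. An affine subspace of dimension $j$ contains at most $\alpha^j$ points of $A^J$, because some $j$ coordinates determine its points. By the choice of $J$, at least $N(w)/2$ choices remain at each step.

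For large $L$ we obtain at least $(N(w)/2)^k>2^{k(H-4\eta)L}$ forks. If $\theta\notin E_L$, one of them is not flat. By (7), the matrix with columns $v(wy^i)$ then has determinant of modulus at least $2^{-\chi L/6}$. Its entries lie in $[0,1]$, so its least singular value is at least $k^{1-k}2^{-\chi L/6}$. This gives b) for large $L$. ∎

*Proof of Theorem 2:* Let $\delta>0$ satisfy

$$2\delta\log\alpha<\min\{\eta,\gamma\chi/2\},\qquad\delta\log C_2<\chi/4,$$

where $C_2>1$ is a constant depending only on $K$, which appears in Step 3. Put $\varepsilon=h_0\delta/8$ and $B=\lceil\delta L\rceil$.

Let $E'_L$ be the set of $\theta\in K$ for which there are words $y,y'$ of length at most $B$, with different first letters, such that

$$|v(y)-v(y')|\le2^{-\chi L/4}. \tag{8}$$

By Lemma 3, applied to functions of the third kind,

$$\nu(E'_L)\le C\alpha^{2B+2}2^{-\gamma\chi L/2}\longrightarrow0$$

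for every $s$-measure $\nu$.

Fix $\theta\in K$ with $h(\theta)\ge h_0$, and take $F=X_m(\theta)$ with $m$ large. Then $X_n(\theta)\subset Y_n$ for all $n$, and $h(\theta)\le H\le h(\theta)+\varepsilon$. We claim that $\theta\in E_L\cup E'_L$ for all large $L$. Suppose that $L$ is large and $\theta\notin E_L$.

*Step 1: two blocks that share many contexts.* We have $2^{HL}\le|Y_L|\le2^{(H+\varepsilon)L}$, and so

$$|X_{2L+B}(\theta)|\ge2^{h(\theta)(2L+B)}\ge2^{2(H-\varepsilon)L+8\varepsilon L}\ge2|Y_L|^2 .$$

Write each word of $X_{2L+B}(\theta)$ as $pbq$, with $p,q\in Y_L$. At most $|Y_L|^2$ of these words are determined by their pair $(p,q)$. Hence at least $|Y_L|^2$ of them share that pair with another word. Consequently there are $b\ne b'$ in $A^B$ for which the set

$$\Pi=\{(p,q)\in Y_L^2:\ pbq\text{ and }pb'q\text{ belong to }X_{2L+B}(\theta)\}$$

has at least $\alpha^{-2B}|Y_L|^2$ elements.

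Call $p$ *rich* if $(p,q)\in\Pi$ for at least $\frac12\alpha^{-2B}|Y_L|$ words $q$. The other words $p$ account for at most $\frac12\alpha^{-2B}|Y_L|^2$ pairs, so there are at least $\frac12\alpha^{-2B}|Y_L|$ rich words. By the choice of $\delta$,

$$\tfrac12\alpha^{-2B}|Y_L|\ge2^{(H-\eta)L}. \tag{9}$$

*Step 2: the two blocks have almost the same matrix.* Let $(p,q)\in\Pi$. Apply (2) to a ground state containing $pbq$. By Lemma 1a),

$$u(p)T_{b'}v(q)\le\big(1+O(2^{-\chi L})\big)\,u(p)T_bv(q).$$

A ground state containing $pb'q$ gives the same inequality with $b$ and $b'$ exchanged. Put $D=T_b-T_{b'}$. Then, with $C_1$ depending only on $K$,

$$|u(p)Dv(q)|\le C_1^B2^{-\chi L}\qquad\text{for all }(p,q)\in\Pi .$$

By (9), Lemma 4 applies to the words $q$ paired with a given rich $p$. It yields $|u(p)D|\le C_1^B2^{-3\chi L/4}$. Applying the lemma again, to the set of rich words, we find that every column of $D$ has norm at most $C_1^B2^{-\chi L/2}$.

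*Step 3: cancelling the common prefix.* Write $b=wy$ and $b'=wy'$, where $y$ and $y'$ have different first letters. Then $T_y-T_{y'}=T_w^{-1}D$. Multiply on the right by $v(000\cdots)$ and normalize. The norm of $T_w^{-1}$ and the reciprocals of the normalizing factors are at most exponential in $B$, uniformly on $K$. Therefore

$$|v(y)-v(y')|\le C_2^B2^{-\chi L/2},$$

with $C_2$ depending only on $K$. By the choice of $\delta$, this implies (8). Thus $\theta\in E'_L$, and the claim is proved.

For each $F$ with $H(F)\ge h_0$, the Borel set $\liminf_L(E_L\cup E'_L)$ is null for every $s$-measure. By Frostman's lemma, its dimension is at most $s$. There are countably many $F$, and by the claim these sets cover the set in (6). This proves (6). Letting $h_0\downarrow0$ and $s\downarrow d-1$ along sequences completes the proof. ∎

## ORDERING AND DISCRIMINATION

We first pass from ground states to finite strings.

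**Lemma 5:** Fix strictly positive matrices, with parameter $\theta$, and an integer $m$. There are $r\ge m$ and $\kappa>0$ with the following property. Suppose that $x\in A^n$, $r\le i\le n-r$, and $x_{i+1}\cdots x_{i+m}\notin X_m(\theta)$. Then $x$ can be altered within positions $i-r+1,\dots,i+r$ so that $\pi T_x\mathbf 1$ is multiplied by at least $2^\kappa$, for every nonzero row $\pi\ge0$.

*Proof:* Let $z$ be a doubly infinite sequence with $z_1\cdots z_m\notin X_m(\theta)$. It is not a ground state, so some replacement of a finite block violates (2) by a factor $2^{2\kappa_z}>1$. By Lemma 1a), if $r_z$ is large enough, the same replacement gains a factor $2^{\kappa_z}$ in every finite string that agrees with $z$ in positions $-r_z+1,\dots,r_z$.

The corresponding cylinders cover the compact set of all such $z$. Choose a finite subcover, and take the largest $r_z$ and the smallest $\kappa_z$. ∎

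We call this alteration an *improvement*. A string is *frozen* if no position $i$ satisfies the hypothesis of Lemma 5. A most likely string is frozen, which shows in particular that ground states exist.

Suppose that $h(\theta)=0$, and let $\rho>0$. Choose $m$ with $|X_m(\theta)|\le2^{\rho m/2}$. For large $n$, the number of frozen $n$-tuples is at most

$$\alpha^{2r+m}|X_m(\theta)|^{n/m}\le2^{\rho n}. \tag{10}$$

*Proof of Theorem 1:* By Theorem 2, we may assume that $h(\theta)=0$. Fix $\rho>0$, and take $m$, $r$ and $\kappa$ as above.

a) We merge the lists of a grid of sources, in the manner of Feder and Lapidoth [2]. Let $\Theta_{j,n}$ be the set of $j$-state sources whose matrix entries and initial probabilities are multiples of $n^{-2}$. It has at most $(n^2+1)^{\alpha j^2+j}$ elements. Let $M_u$ arrange $A^n$ by increasing values of

$$\phi(x)=\min_{j\ge1}\ \min_{\theta'\in\Theta_{j,n}}2^j\,|\Theta_{j,n}|\,M_{\theta'}(x),$$

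with ties broken lexicographically. At most $\sum_j2^{-j}t=t$ strings have $\phi\le t$. Hence $M_u(x)\le\phi(x)$.

Round the given source to some $\theta'\in\Theta_{k,n}$, changing each probability by at most $n^{-2}$. The matrix entries are positive, so each changes by a factor $1+O(n^{-2})$. Using Lemma 1b) for the initial distribution, we get

$$|\log P_{\theta'}(y)-\log P_\theta(y)|=O(1/n),$$

uniformly in $y\in A^n$ and $\pi$.

For large $n$, every $y$ with $P_{\theta'}(y)\ge P_{\theta'}(x)$ therefore satisfies $P_\theta(y)>2^{-\kappa}P_\theta(x)$. Either $y$ is frozen, or one improvement turns it into a string that is more likely than $x$ under $P_\theta$. A given string arises from at most $n\alpha^{2r}$ strings by one improvement. By (10),

$$M_u(x)\le2^k(n^2+1)^{\alpha k^2+k}\big(2^{\rho n}+n\alpha^{2r}M_\theta(x)\big),$$

which proves a).

b) We use Ziv's inequality in the following form [18]: for any fixed number of states, $LZ(x)\le-\log Q(x)+o(n)$, uniformly in $x\in A^n$ and in all unifilar sources $Q$ with that number of states.

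Fix $\ell$, and let $\mathcal T(x)$ be the set of strings obtained by permuting the $\lfloor n/\ell\rfloor$ consecutive $\ell$-blocks of $x$. Take for $Q$ the source that emits independent $\ell$-blocks with their empirical distribution in $x$. An incomplete last block affects $LZ(x)$ by $O(\ell\log n)$. The standard estimate for the size of a type class then gives

$$LZ(x)\le\log|\mathcal T(x)|+o(n). \tag{11}$$

By Lemma 1b), the probability of a string equals the product of the norms of the matrices of its blocks, up to a constant factor per block. Hence every $y\in\mathcal T(x)$ satisfies

$$\log P_\theta(y)\ge\log P_\theta(x)-Cn/\ell,$$

with $C$ independent of $\ell$ and $\pi$.

After at most $Cn/(\kappa\ell)+1$ improvements, $y$ becomes frozen or more likely than $x$. Thus $\mathcal T(x)$ lies within Hamming distance $2r(Cn/(\kappa\ell)+1)$ of a set of at most $2^{\rho n}+M_\theta(x)$ strings. Choose $\ell$ so large that a Hamming ball of this radius has at most $2^{\rho n}$ elements for large $n$. Then

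$$|\mathcal T(x)|\le2^{2\rho n+1}M_\theta(x).$$

Since $\rho$ is arbitrary, (11) proves b).

Finally, the rank of $x$ in the Lempel–Ziv ordering is at most $2^{LZ(x)+1}$, and the maximum in (1) is nonnegative. So both orderings satisfy (1). ∎

*Proof of Proposition 1:* Let $f_0,f_1,f_2$ be the polynomials $(2-t)^2$, $(2-t)(t+1)$ and $(t+1)^2$, scaled to have integral one on $[0,1]$. An affine function that is positive on $[-1,2]$ is a strictly positive combination of $2-t$ and $t+1$. A product of two such functions is therefore a strictly positive combination of the $f_i$.

The map $t\mapsto(t+a)/\alpha$ sends $[-1,2]$ into its interior. Hence

$$\frac1\alpha f_i\Big(\frac{t+a}\alpha\Big)=\sum_jT_a(i,j)f_j(t)$$

defines strictly positive matrices. Integration over $[0,1]$ shows that their sum is stochastic. Iteration shows that $\pi T_x\mathbf 1$ is the integral of $\sum_i\pi_if_i$ over the interval of numbers whose base-$\alpha$ expansion begins with $x$.

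For irrational $t_0\in(0,1)$, choose $\pi$ so that this density is proportional to

$$(4+t-t_0)(4-t+t_0)=16-(t-t_0)^2 .$$

The integral over an interval of given length decreases with the distance of its midpoint from $t_0$. So the unique most likely $n$-tuple consists of the first $n$ digits of $t_0$. For uniformly distributed $t_0$, it lies in $S_n$ with probability at most $n^{-2}$. The Borel–Cantelli lemma completes the proof. ∎

*Proof of Theorem 3:* If $\varepsilon<\lambda$, a set satisfying the size bound in (3) has at most $\alpha^n/n^2$ elements for large $n$. Since $S_1(\lambda)$ contains the most likely string, a) follows from Proposition 1.

For b), apply Theorem 1a) with $\rho<(1-\lambda)\log\alpha$. For large $n$, every $x\in S_1(\lambda)$ satisfies

$$M_u(x)\le n^c|S_1(\lambda)|\le\alpha^{n\varepsilon}|S_1(\lambda)|.$$

The size bound and the nesting hold by the definition of $S_U(\lambda)$. ∎

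*Proof of the Corollary:* By ergodic decomposition, it suffices to consider an ergodic maximizing measure $\mu$, with exponent $\Lambda$. Suppose that $\mu$ gives positive probability to a word outside $X_m(\theta)$. Almost surely, $x_1\cdots x_n$ then contains linearly many occurrences of this word whose windows in Lemma 5 are disjoint, and $\log\|T_{x_1\cdots x_n}\|=\Lambda n+o(n)$.

Improving all these windows gives a word $x'$ with $\log\|T_{x'}\|\ge(\Lambda+c_2)n$, for some $c_2>0$ and all large $n$. By Lemma 1b), the periodic measure generated by $x'$ has exponent at least $\Lambda+c_2-O(1/n)$. This contradicts maximality.

Thus, for every $m$, the $m$-tuples of positive probability lie in $X_m(\theta)$. The entropy of $\mu$ is therefore at most $h(\theta)$, and Theorem 2 applies.

For minimizing measures, reverse the inequality in (2) and in Lemma 5. The proof of Theorem 2 is unchanged, since it uses (2) only in Step 2, symmetrically in $b$ and $b'$. ∎
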